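\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Att}{\mathtt{Att}}
\newcommand{\act}{\sigma_{\mathtt{Act}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{\textsc{Definition}}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{problem}{\textsc{Problem}}

\begin{document}

\title{Reinforcement Is Nearly Submodular on Undirected Networks: Maximizing Attitude Objectives up to an Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Attitude-IC model of Fu et al., the attitude of an individual is the number of times a cascade reaches it. Objectives that favor strongly influenced individuals, such as actionable attitude or the number of individuals above a threshold, are not submodular. We give one greedy algorithm for all such objectives on undirected networks, where each edge has the same probability in both directions. Each node may have any nonnegative reward that depends on who exposed it, is zero without exposure, and changes by at most one per exposure. For monotone rewards and $k$ seeds, the algorithm obtains $(1-1/e-\epsilon)\OPT-O(k/(\epsilon\delta))$ whenever the common rate that scales the edge probabilities lies outside a set of logarithmic measure $\delta$. The error does not depend on the size of the network, its degrees or the thresholds. At every rate the additive error is $O(\sqrt{k\sigma})$, where $\sigma$ is the influence of an optimal seed set. For non-monotone rewards on $n$ nodes it is $O(\sqrt{kn})$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the dependence on $\delta$ and on $\sigma$ is optimal, even with any positive constant in place of $1-1/e$, and neither guarantee is possible on directed networks.
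\end{abstract}

\section{Introduction}
\label{sec:intro}

A campaign on a social network chooses a few seeds and relies on word of mouth for the rest. Since the work of Kempe, Kleinberg and Tardos~\cite{KKT03}, the theory of such campaigns has rested on one fact. The expected number $\sigma(S)$ of individuals reached from a seed set $S$ is submodular, so a greedy algorithm comes within a factor $1-1/e$ of the optimum.

Being reached once is often not enough. Repeated exposure strengthens attitudes~\cite{Zajonc}, and the decision to act also depends on who sent the message~\cite{Ugander}. Fu et al.~\cite{Fu} brought repetition into the Independent Cascade model by defining the \emph{attitude} of a node as its number of exposures. Total attitude is still submodular, but it does not separate a few committed individuals from many indifferent ones. They therefore introduced \emph{actionable attitude}, which discards the first exposure of each node, and showed that it is not submodular. They left other formulations open, among them the number of nodes whose attitude passes a threshold.

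The obstacle in all these problems is synergy: two seeds can push a node to a level that neither achieves alone. Fu et al.\ state that the synergy in actionable attitude is bounded by the maximum degree, and derive an additive guarantee. On directed networks both statements fail (Section~\ref{sec:counter}). We show that on undirected networks synergy is small for a different reason. If a node is likely to hear from the cascade of a second seed, it is equally likely to send the message into that cascade, and the cascades of $k$ seeds can merge only $k-1$ times.

Our first contribution is an algorithm built on this observation. Each node has a \emph{response}: a nonnegative function of the set of nodes that exposed it, which vanishes on the empty set and changes by at most one per exposure. Responses are rewards and do not alter the diffusion. Edge $uv$ has probability $tp_{uv}$ in each direction, where $t\in(0,1]$ is the \emph{rate}. For every such network and all monotone responses, the algorithm finds $k$ seeds whose expected total response is at least
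\[
(1-1/e-\epsilon)\,\OPT-O\big(k/(\epsilon\delta)\big),
\]
for all $t$ outside a set $\mathcal B$ with $\int_{\mathcal B}dt/t\le\delta$ (Theorem~\ref{thm:most}). The whole range of rates has infinite measure in this sense. So at most rates, and once the optimum is large compared with the budget, strong influence enjoys the classical guarantee for influence.

Our second contribution covers the remaining rates. At every rate and for all responses, monotone or not, the objective is within $3.5\sqrt{|S|\sigma(S)}$ of an explicit coverage function (Theorem~\ref{thm:structure}). The same algorithm then has additive error $2\sqrt{k\sigma(S^*)}$ for monotone responses, where $S^*$ is an optimal set of $k$ seeds, and $6\sqrt{kn}$ in general (Theorem~\ref{thm:every}).

Our third contribution is a matching lower bound, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Neither the factor $1/\delta$ nor the square root can be improved, already for actionable attitude or threshold two, and even if $1-1/e$ is replaced by any positive constant. On directed networks the error must be linear in the influence (Corollary~\ref{cor:hard}).

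\section{Related Work}
\label{sec:related}

Kempe et al.~\cite{KKT03} applied the greedy algorithm of Nemhauser et al.~\cite{NWF} to influence maximization. Borgs et al.~\cite{Borgs} and Tang et al.~\cite{Tang} made it scalable through reverse sampling, which Fu et al.~\cite{Fu} adapted to attitude. Our sampling analysis follows theirs. Khanna and Lucier~\cite{KL} used bond percolation to study the greedy algorithm on undirected networks, and de Azevedo and Hennebelle~\cite{AH} used it to bound adaptivity gaps. Both papers concern the submodular function $\sigma$.

For non-submodular objectives the usual tool is the sandwich method of Lu et al.~\cite{Lu}, whose ratio depends on the instance. Wang et al.~\cite{Wang} applied it to activity maximization, with a lower bound that counts only what a single seed achieves. Our surrogate uses that idea in a modified probability space, and we bound its error in the worst case. Shan et al.~\cite{Shan} study thresholds accumulated over several independent cascades. Cao et al.~\cite{Cao} attach outcomes to exposure counts and work with a surrogate based on expected exposures. When non-submodular thresholds govern the diffusion itself, strong inapproximability is known~\cite{KKT03,ST}.

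We borrow several tools. Lemma~\ref{lem:sprinkle} is a sprinkling argument~\cite{AKS}, proved in the manner of the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}. Lemma~\ref{lem:sqrt} adapts the fluctuation argument of Aizenman, Kesten and Newman~\cite{AKN}. Its closest relative is Hutchcroft's two-ghost inequality~\cite{Hutchcroft}, which treats randomly marked sets in unimodular transitive graphs. We need a fixed set in an arbitrary weighted graph, with no dependence on degrees. The lower bound uses the tree-graph inequality~\cite{AN}. Theorem~\ref{thm:most} can be read as a smoothed analysis~\cite{SpT} in which only one number is perturbed.

\section{Preliminaries}
\label{sec:prelim}

\begin{definition}[Coverage Function]
A function $L:2^V\to\mathbb R$ is a \emph{coverage function} if $L(S)=W\Pr[S\cap Q\ne\emptyset]$ for some $W\ge0$ and some random set $Q\subseteq V$.
\end{definition}

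Coverage functions are monotone and submodular. The greedy algorithm maximizes them over sets of size $k$ within a factor $1-1/e$~\cite{NWF}.

\begin{theorem}[Chernoff--Bernstein Bound]
\label{thm:chernoff}
If $Z$ is binomial with mean at most $\mu$ and $0<\epsilon\le1$, then $\Pr[|Z-\E Z|\ge\epsilon\mu/2]\le2\exp(-\epsilon^2\mu/10)$.
\end{theorem}

\begin{theorem}[Harris~\cite{Harris}]
\label{thm:harris}
Increasing events $\mathcal E,\mathcal E'$ of finitely many independent coins satisfy $\Pr[\mathcal E\cap\mathcal E']\ge\Pr[\mathcal E]\Pr[\mathcal E']$.
\end{theorem}

An \emph{undirected network} is a simple graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and numbers $p_{uv}=p_{vu}\in[0,1]$ on the edges. Each edge gives two opposite arcs. In a \emph{directed network} the arcs and their probabilities are arbitrary.

\begin{definition}[Attitude-IC Model~\cite{Fu}]
At rate $t\in(0,1]$, each arc $(u,v)$ is \emph{live} independently with probability $tp_{uv}$. Let $g$ be the graph of live arcs, and let $R_g(S)$ be the set of nodes reachable from $S$ in $g$. The \emph{sources} of $v$ are
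\[
X_{g,v}(S)=\{u\in R_g(S):(u,v)\in g\}\cup(\{v\}\cap S),
\]
and its \emph{attitude} is $\Att_v(S)=|X_{g,v}(S)|$.
\end{definition}

The set $X_{g,v}(S)$ is nonempty exactly when $v$ is reached. The \emph{influence} of $S$ is $\sigma_t(S)=\E|R_g(S)|$, and its \emph{actionable attitude} is $\act(S)=\sum_v\E(\Att_v(S)-1)^+$. We drop $t$ from the notation when it is fixed.

The \emph{forward search} from $S$ starts with $S$ reached. It repeatedly examines the first unexamined arc, in a fixed order, from a reached node to an unreached one. If the arc is live, its head becomes reached. The live arcs it finds form the \emph{search forest}, which has $|R_g(S)|-|S|$ arcs.

\begin{lemma}
\label{lem:act}
In any network,
\begin{equation}
\act(S)=|S|+\sum_v\Big(\sum_u tp_{vu}-1\Big)\Pr[v\in R_g(S)].
\label{eq:act}
\end{equation}
Also, $\act(S)$ is the expected total probability of the arcs that have a reached tail and are left unexamined by the forward search. Every such arc has a reached head.
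\end{lemma}

\begin{proof}
As observed in~\cite{Fu}, total attitude is $|S|$ plus the number of live arcs with a reached tail. Whether $v$ is reached does not depend on the arcs leaving $v$, so subtracting $|R_g(S)|$ gives~\eqref{eq:act}. The same subtraction shows that $\act(S)$ is the expected number of live arcs that have a reached tail and lie outside the search forest. These arcs are unexamined, and given the search, unexamined arcs keep their original probabilities. The last claim is the stopping rule of the search.
\end{proof}

\section{Modeling Responses to Attitude}
\label{sec:model}

All networks in this section and the next are undirected.

\begin{definition}[Response]
A \emph{response} of $v$ is a nonnegative function $\phi_v$ of the set of sources of $v$, such that $\phi_v(\emptyset)=0$ and
\[
|\phi_v(X)-\phi_v(Y)|\le|X\mathbin{\triangle}Y|.
\]
It is \emph{monotone} if $\phi_v(X)\le\phi_v(Y)$ for $X\subseteq Y$. The \emph{total response} is $F_t(S)=\sum_v\E\,\phi_v(X_{g,v}(S))$.
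\end{definition}

Actionable attitude has $\phi_v(X)=(|X|-1)^+$. Any $[0,1]$-valued function that vanishes on $\emptyset$ is a response. Examples are the indicators of hearing at least $r_v\ge1$ times, of hearing from three different communities, and of hearing between three and ten times. The last of these is not monotone.

Consider the path $a,v,b$ with both edge probabilities equal to $p$, and reward only the event $\Att_v\ge2$. The seed $a$ alone earns $p^3$, since the message must travel to $b$ and return. The seeds $a$ and $b$ together earn $p^2$. For $p<1/2$ this exceeds $2p^3$, so $F$ is not submodular.

\subsection{A Coverage Surrogate}

Let $\omega$ be the random graph in which the two arcs of each edge share one coin. This is bond percolation. Its live edges are called \emph{open} and its components \emph{clusters}. A cluster is \emph{seeded} if it meets $S$. The graph $\omega$ gives the wrong attitudes, because in it every message is returned to its sender. We therefore also use the \emph{hybrid graph} $h=h_v$ of a node $v$. In it, each edge at $v$ has two independent coins, one per arc, and every other edge has one shared coin.

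\begin{lemma}
\label{lem:law}
Fix $S$ and $v$. Then $X_{h,v}(S)$ has the same law as $X_{g,v}(S)$, and $R_\omega(S)$ has the same law as $R_g(S)$.
\end{lemma}

\begin{proof}
The forward search examines at most one arc of each edge. It therefore sees a fresh coin at each step in both $g$ and $\omega$, which proves the second claim. For the first, follow the search by examining all remaining arcs from reached nodes to $v$. This determines the sources of $v$. Only edges at $v$ can now have both arcs examined, so every coin is fresh in both $g$ and $h$.
\end{proof}

\begin{definition}[Surrogate]
Let $L_t(\emptyset)=0$, and for $S\neq\emptyset$ let
\[
L_t(S)=\sum_v\E\max_{a\in S}\phi_v\big(X_{h_v,v}(\{a\})\big).
\]
\end{definition}

\subsection{Properties of the Surrogate}

We couple all rates by giving each coin a uniform label in $[0,1]$. The coin succeeds at rate $t$ if its label is at most $tp_{uv}$. For $t\le t'$ this gives $\omega^t\subseteq\omega^{t'}$ and $h^t\subseteq h^{t'}$. Let $\mathcal D_{uv}$ be the event that $u,v\in R_{\omega^t}(S)$ and that $u$ and $v$ lie in different clusters of $\omega^{t'}$. Define
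\[
D_{t,t'}(S)=\sum_{uv\in E}tp_{uv}\Pr[\mathcal D_{uv}].
\]
The next lemma bounds the synergy of every response by this single quantity. Its proof exchanges the arcs into a node with the arcs out of it.

\begin{lemma}[Switching]
\label{lem:switch}
For all responses,
\[
|F_t(S)-L_t(S)|\le2D_{t,t}(S)+|S|.
\]
For monotone responses and $t\le t'$,
\[
L_t(S)\le F_t(S)\le L_{t'}(S)+2D_{t,t'}(S).
\]
\end{lemma}

\begin{proof}
Fix $v$ and work in its hybrid graph, as Lemma~\ref{lem:law} allows. Write $X^t(\cdot)$ for the sources of $v$ in $h^t$. Call a neighbor $u\in X^t(S)$ \emph{lost} if there is a seed $a$ that reaches $v$ in $h^t$ and has $u\notin X^{t'}(\{a\})$. Let $Z_v$ be the set of lost neighbors. We claim that
\begin{equation}
\Pr[u\in Z_v]\le tp_{uv}\Pr[\mathcal D_{uv}].
\label{eq:lost}
\end{equation}

Condition on the labels of all edges not at $v$, and use the same labels in $\omega$. Let $K$ be the component of $u$ in $h^{t'}-v$. Let $T$ be the set of nodes joined to $S\setminus\{v\}$ in $h^t-v$. Both sets are now fixed. Suppose that $u$ is lost because of the seed $a$. We show that $u\in T$ and that the following events occur.
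\begin{enumerate}
\item[(i)] The arc $(u,v)$ is live at rate $t$.
\item[(ii)] No arc from $v$ to $K$ is live at rate $t'$.
\item[(iii)] Either $v\in S$, or some arc from $T\setminus K$ to $v$ is live at rate $t$.
\end{enumerate}
Event (i) holds since $u\in X^t(S)$. Hence $a$ does not reach $u$ in $h^{t'}$, and so it reaches no node of $K$. Since $a$ reaches $v$, event (ii) follows. If $v\notin S$, the last arc of a simple path from $a$ to $v$ in $h^t$ gives (iii). Finally, a path from $S$ to $u$ in $h^t$ cannot contain $v$, because the arc after its last visit to $v$ would contradict (ii). Thus $u\in T$.

The three events depend on disjoint sets of labels, so they are independent. In $\omega$, consider the event that no edge between $v$ and $K$ is open at rate $t'$. Consider also the event that $v\in S$ or some edge between $v$ and $T\setminus K$ is open at rate $t$. These two events are independent. As the network is undirected, their probabilities are those of (ii) and (iii). When $u\in T$, they together imply $\mathcal D_{uv}$. Averaging over the conditioning proves~\eqref{eq:lost}. Summing over ordered pairs gives
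\begin{equation}
\sum_v\E|Z_v|\le2D_{t,t'}(S).
\label{eq:lostsum}
\end{equation}

For the first assertion take $t'=t$. If $v$ is not reached, it contributes zero to both $F_t$ and $L_t$. Otherwise, since $\phi_v\ge0$, the maximum in $L_t$ is attained by a seed $a$ that reaches $v$. Then
\[
X^t(\{a\})\subseteq X^t(S)\subseteq X^t(\{a\})\cup Z_v\cup(\{v\}\cap S).
\]
The two contributions thus differ by at most $|Z_v|+|\{v\}\cap S|$, and~\eqref{eq:lostsum} applies.

For monotone responses, $X^t(\{a\})\subseteq X^t(S)$ gives $L_t\le F_t$. If $v$ is reached in $h^t$, choose a seed $a$ that reaches it, with $a=v$ when $v\in S$. Then $X^t(S)\subseteq X^{t'}(\{a\})\cup Z_v$, so $\phi_v(X^t(S))\le\phi_v(X^{t'}(\{a\}))+|Z_v|$. Now apply~\eqref{eq:lostsum} again.
\end{proof}

We bound $D_{t,t'}$ first for distinct rates and then for equal rates.

\begin{lemma}
\label{lem:sprinkle}
If $t<t'\le1$, then $D_{t,t'}(S)\le|S|\,t/(t'-t)$.
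\end{lemma}

\begin{proof}
Condition on $\omega^t$, and go through the edges that join different seeded clusters. Skip an edge if its ends are already joined by $\omega^t$ together with the edges found open so far. Otherwise test whether it is open at rate $t'$. Given the past, a test of $uv$ succeeds with probability
\[
\frac{(t'-t)p_{uv}}{1-tp_{uv}}\ge(t'-t)p_{uv}.
\]
Each success merges two groups of seeded clusters, so there are at most $|S|$ successes. The expected sum of $p_{uv}$ over tested edges is therefore at most $|S|/(t'-t)$. Every edge for which $\mathcal D_{uv}$ occurs is tested.
\end{proof}

\begin{lemma}
\label{lem:sqrt}
$D_{t,t}(S)\le\frac54\sqrt{|S|\,\sigma_t(S)}$.
\end{lemma}

\begin{proof}
Let $k=|S|\ge1$ and $\sigma=\sigma_t(S)\ge k$. Call $tp_{uv}$ the \emph{weight} of $uv$. For a seed $a$, run the forward search from $\{a\}$ in $\omega^t$. It ends at the cluster $C_a$ of $a$. Let $A_a$ be the total weight of the edges it examines, and let $B_a=|C_a|-1$ be the number it finds open.

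Fix $\theta\in(0,1)$ and put $b=-\ln(1-\theta)$. Examining an edge of weight $q$ multiplies the running value of $\exp(\theta A_a-bB_a)$ by a factor of conditional mean $e^{\theta q}(1-\theta q)\le1$. Hence $\E\exp(\theta A_a-bB_a)\le1$. Since $x^+\le e^{x-1}$,
\begin{equation}
\E(\theta A_a-bB_a)^+\le1/e.
\label{eq:mart}
\end{equation}

Order the seeds, and let $J$ consist of those that come first in their cluster. Run the searches from the seeds of $J$ one after another. The next member of $J$ is determined by the searches already run. The search from $a$ examines every edge that leaves $C_a$, and otherwise only edges inside $C_a$. So an edge is examined twice exactly when it joins two seeded clusters, and then it is closed. The first examination of an edge reveals a fresh coin. Hence the expected number of edges found open equals the expected weight of the distinct edges examined:
\[
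\E\sum_{a\in J}B_a=\E\sum_{a\in J}A_a-D_{t,t}(S).
\]
Write $A_a-B_a=(\theta A_a-bB_a)/\theta+(b/\theta-1)B_a$. Lemma~\ref{lem:law} gives $\E\sum_{a\in J}B_a\le\sigma$, and the series for $b$ gives $0\le b/\theta-1\le\theta/(2(1-\theta))$. With~\eqref{eq:mart},
\[
D_{t,t}(S)\le\frac{k}{e\theta}+\frac{\theta\sigma}{2(1-\theta)}.
\]
Choose $\theta/(1-\theta)=\sqrt{k/\sigma}$. The right side becomes $k/e+(1/e+1/2)\sqrt{k\sigma}$, which is at most $\frac54\sqrt{k\sigma}$.
\end{proof}

\subsection{Surrogate Computation}

Let $W=n+2m$. The following procedure plays the role of a reverse reachable set.

\smallskip
\noindent\textbf{Generate Response Set.} Pick $v$ with probability $(\deg v+1)/W$. Pick $\tau$ uniformly in $[0,\deg v+1]$, and draw the hybrid graph $h$ of $v$. Return
\[
Q=\{a\in V:\phi_v(X_{h,v}(\{a\}))>\tau\}.
\]

One graph search suffices to compute $Q$. For a component $K$ of $h-v$, let $I_K$ be the set of its nodes that have a live arc to $v$. Let $I$ be the union of the sets $I_K$ over the components that receive a live arc from $v$. The seed $v$ gives the sources $I\cup\{v\}$. A seed in $K$ gives $I\cup I_K$ if $I_K\ne\emptyset$, and gives $\emptyset$ otherwise. So $\phi_v$ is evaluated at most $\deg v+1$ times.

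\begin{theorem}
\label{thm:structure}
For every undirected network, every rate $t$ and all responses, $L_t$ is a coverage function, and every $S\subseteq V$ satisfies
\[
|F_t(S)-L_t(S)|\le3.5\sqrt{|S|\,\sigma_t(S)}.
\]
For monotone responses,
\[
0\le F_t(S)-L_t(S)\le2.5\sqrt{|S|\,\sigma_t(S)}.
\]
\end{theorem}

\begin{proof}
We have $0\le\phi_v\le\deg v+1$, so integrating over $\tau$ gives $L_t(S)=W\Pr[S\cap Q\ne\emptyset]$. The inequalities follow from Lemmas~\ref{lem:switch} and~\ref{lem:sqrt} and from $|S|\le\sigma_t(S)$.
\end{proof}

\section{Response Maximization Problem}
\label{sec:max}

\begin{problem}
\textsc{Response Maximization}: Given a network, a rate $t$, responses that can be evaluated in polynomial time, and a budget $1\le k\le n$, find $S$ with $|S|\le k$ that maximizes $F_t(S)$.
\end{problem}

An algorithm may read the binary digits of $t$ as it needs them. Let $\OPT_t$ and $\ell_t$ be the maxima of $F_t$ and $L_t$ over sets of size at most $k$. Throughout, $0<\epsilon\le1/4$.

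\begin{algorithm}[t]
\small
\DontPrintSemicolon
\KwData{Undirected network, rate $t$, responses, $k$, $\epsilon$}
\KwResult{Seed set $\hat S$}
Draw $\beta=\lceil40\,W\epsilon^{-2}\ln n\rceil$ independent sets using \textbf{Generate Response Set}\;
$\hat S=\emptyset$\;
\While{$|\hat S|<k$}{
Add a new node that lies in the most sets not yet met by $\hat S$\;
}
\KwRet{$\hat S$}\;
\caption{Greedy on response sets}
\label{alg:greedy}
\end{algorithm}

Algorithm~\ref{alg:greedy} takes $O((n+m)^2\epsilon^{-2}\log n)$ steps, apart from at most $\beta n$ evaluations of responses. It stores sets of nodes, whereas the algorithm of~\cite{Fu} for actionable attitude stores sampled graphs.

\begin{lemma}
\label{lem:greedy}
With probability at least $1-1/n$, the output satisfies $L_t(\hat S)\ge(1-1/e-\epsilon)\ell_t-\epsilon k$.
\end{lemma}

\begin{proof}
Let $\hat L(S)$ be $W/\beta$ times the number of sampled sets that meet $S$. Apply Theorem~\ref{thm:chernoff} with $\mu=\beta(\ell_t+k)/W$. For a fixed set of size $k$, the estimate $\hat L$ is within $\epsilon(\ell_t+k)/2$ of $L_t$, except with probability $2n^{-4k}$. By the union bound this holds for all such sets with probability at least $1-1/n$. The greedy algorithm maximizes $\hat L$ within a factor $1-1/e$, and the two estimation errors cost at most $\epsilon(\ell_t+k)$.
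\end{proof}

\subsection{Most Rates}

The \emph{logarithmic measure} of $\mathcal B\subseteq(0,1]$ is $\int_{\mathcal B}dt/t$. We now prove the main theorem. The idea is that large synergy at a rate forces the optimum to rise steeply just below that rate, and steep rises occupy little measure in total.

\begin{theorem}
\label{thm:most}
Fix an undirected network, monotone responses, $k$, $\epsilon$ and $0<\delta\le1$. There is a finite union of intervals $\mathcal B$, of logarithmic measure at most $\delta$, with the following property. At every rate $t\in(0,1]\setminus\mathcal B$, with probability at least $1-1/n$, Algorithm~\ref{alg:greedy} returns $\hat S$ with
\[
F_t(\hat S)\ge\Big(1-\frac1e-2\epsilon\Big)\OPT_t-\frac{6k}{\epsilon\delta}.
\]
\end{theorem}

\begin{proof}
Both $\OPT_t$ and $\ell_t$ are maxima of finitely many polynomials in $t$, so they are continuous. Since the responses are monotone, $\OPT_t$ is nondecreasing in $t$. Put
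\[
w(t)=\epsilon\,\OPT_t+\frac{8k}{\epsilon\delta},\qquad t^-=t\exp\Big(-\frac{4k}{w(t)}\Big).
\]
Call $t$ \emph{bad} if $\OPT_t-\ell_t\ge w(t)$. The bad rates form a relatively closed subset of $(0,1]$.

Since $e^x-1\ge x$, we have $t^-/(t-t^-)\le w(t)/(4k)$. Apply Lemmas~\ref{lem:switch} and~\ref{lem:sprinkle} to the rates $t^-<t$ and to an optimal seed set for $t^-$. This gives
\[
\OPT_{t^-}\le\ell_t+w(t)/2.
\]
If $t$ is bad, the right side is at most $\OPT_t-w(t)/2$. Hence
\begin{equation}
w(t^-)\le(1-\epsilon/2)\,w(t)\quad\text{for every bad }t.
\label{eq:drop}
\end{equation}

Let $t_1$ be the largest bad rate, and let $t_{i+1}$ be the largest bad rate in $(0,t_i^-]$, for as long as these exist. By~\eqref{eq:drop} and monotonicity, $w(t_{i+1})\le(1-\epsilon/2)w(t_i)$. Since $w\ge8k/(\epsilon\delta)$, the sequence is finite. The set $\mathcal B=\bigcup_i(t_i^-,t_i]$ contains every bad rate. Summing from the last interval backwards, its logarithmic measure is
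\[
\sum_i\frac{4k}{w(t_i)}\le\frac{\epsilon\delta}{2}\sum_{j\ge0}\Big(1-\frac\epsilon2\Big)^j=\delta.
\]
For $t\notin\mathcal B$ we have $\ell_t\ge(1-\epsilon)\OPT_t-8k/(\epsilon\delta)$. Combine this with $F_t\ge L_t$ and Lemma~\ref{lem:greedy}, using $8(1-1/e)+\epsilon^2\delta\le6$.
\end{proof}

The algorithm needs to know neither $\delta$ nor $\mathcal B$. If $\ln t$ is drawn uniformly from any interval of length $\lambda$, then $t\in\mathcal B$ with probability at most $\delta/\lambda$. When all edges have one common probability, that probability can itself be taken as the rate.

In threshold problems it is natural to count the seeds as committed. The additive term can then be absorbed.

\begin{corollary}
\label{cor:committed}
In Theorem~\ref{thm:most}, let $\epsilon=1/16$ and suppose that $\phi_v(\{v\})=1$ for all $v$. Then its conclusion implies $F_t(\hat S)\ge\delta\,\OPT_t/200$.
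\end{corollary}

\begin{proof}
We have $F_t(\hat S)\ge k$ and $F_t(\hat S)\ge\OPT_t/2-96k/\delta$. Hence $\OPT_t\le2(1+96/\delta)F_t(\hat S)$.
\end{proof}

\subsection{Every Rate}

\begin{theorem}
\label{thm:every}
On every undirected network and at every rate, with probability at least $1-1/n$, Algorithm~\ref{alg:greedy} returns $\hat S$ with
\[
F(\hat S)\ge(1-1/e-\epsilon)\OPT-6\sqrt{kn}.
\]
If the responses are monotone and $S^*$ is an optimal set of exactly $k$ seeds, the additive term improves to $2\sqrt{k\sigma(S^*)}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:structure} gives $\ell\ge\OPT-3.5\sqrt{kn}$ and $F(\hat S)\ge L(\hat S)-3.5\sqrt{kn}$. For monotone responses it gives $\ell\ge\OPT-2.5\sqrt{k\sigma(S^*)}$ and $F(\hat S)\ge L(\hat S)$. In both cases apply Lemma~\ref{lem:greedy}, bounding $k$ by the square root in question.
\end{proof}

On undirected networks this yields a guarantee of the form that Fu et al.\ sought. Here $\Delta$ is the degree in the network itself, while theirs is an expected degree in the live graph.

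\begin{corollary}
\label{cor:degree}
On an undirected network of maximum degree $\Delta\ge1$ and at every rate, with probability at least $1-1/n$, Algorithm~\ref{alg:greedy} for actionable attitude achieves
\[
\act(\hat S)\ge(1-1/e-2\epsilon)\OPT-5k\Delta/\epsilon.
\]
\end{corollary}

\begin{proof}
Run the forward search from $S^*$. Call an arc \emph{light} if its probability is below $1/(2\Delta)$. The search forest has at most $\sigma(S^*)/2$ light arcs in expectation. The reverse of each forest arc is unexamined and has a reached tail. By Lemma~\ref{lem:act}, the forest therefore has at most $2\Delta\,\OPT$ other arcs in expectation. Thus $\sigma(S^*)\le2k+4\Delta\,\OPT$, and
\begin{align*}
2\sqrt{k\sigma(S^*)}&\le3k+4\sqrt{k\Delta\,\OPT}\\
&\le\epsilon\,\OPT+5k\Delta/\epsilon.
\end{align*}
Now apply Theorem~\ref{thm:every}.
\end{proof}

\section{Limits of Approximation}
\label{sec:limits}

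\subsection{Degree Does Not Bound Synergy}
\label{sec:counter}

Section VI of the arXiv version of~\cite{Fu} makes two claims about directed networks of expected maximum degree $\Delta$. The first is that enlarging the seed set raises a marginal gain of $\act$ by at most $\Delta$. The second is that the greedy algorithm on $\act$ achieves $(1-1/e)\OPT-(k-1)\Delta$.

Take two complete binary trees, directed away from their roots $a$ and $b$, that share their $N$ leaves. Add two disjoint directed $2$-cycles, and give every arc probability $1$. Then $\Delta\le3$. Each tree node alone has actionable attitude $0$, while $\act(\{a,b\})=N$. With $k=2$, the greedy algorithm picks two cycle nodes and earns $2$. Both claims fail for large $N$.

\subsection{Hardness}

We use the \emph{Small-Set Expansion Hypothesis} (SSEH) of Raghavendra and Steurer~\cite{RS}. It says that for every $\eta>0$ there is $\nu>0$ for which the following problem is NP-hard. The input is a regular graph on a vertex set $U$, with symmetric stochastic walk matrix $P$, and $k=\nu|U|$. One must distinguish two cases.
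\begin{itemize}
\item \textsc{Yes}: some $S$ of size $k$ has $\one_S^\top P\one_S\ge(1-\eta)k$.
\item \textsc{No}: every $S$ of size $k$ has $\one_S^\top P\one_S\le\eta k$.
\end{itemize}
We may assume $k\ge2$ and $\eta\le1/4$.

\begin{lemma}
\label{lem:sse}
In the \textsc{Yes} case, at least $k/2$ entries of $P\one_S$ are at least $1/2$. In the \textsc{No} case, $\|Px\|_2^2\le6\eta k$ for every $x\in[0,1]^U$ whose entries sum to at most $k$.
\end{lemma}

\begin{proof}
In the first case, the $k$ entries of $P\one_S$ indexed by $S$ lie in $[0,1]$ and average at least $3/4$.

In the second case, $x$ and $Px$ both lie in the polytope of vectors in $[0,1]^U$ with sum at most $k$. By bilinearity and nonnegativity, $(Px)^\top Px\le\one_{S_1}^\top P\one_{S_2}$ for some sets $S_1,S_2$ of size $k$. This is at most $\one_Y^\top P\one_Y$, where $Y=S_1\cup S_2$. A random $k$-subset of $Y$ contains any given one or two elements with probability at least $1/6$. So $\one_Y^\top P\one_Y\le6\eta k$.
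\end{proof}

The reduction attaches the candidate seeds to random graphs that are just below their critical point. These amplify synergy as far as Lemmas~\ref{lem:sprinkle} and~\ref{lem:sqrt} permit, up to constants. Let $\sigma^*=\max_{|S|\le k}\sigma_1(S)$ and $c=1/50000$.

\begin{theorem}
\label{thm:gap}
Assume SSEH. Let $F$ be actionable attitude or the expected number of nodes of attitude at least two. For every $\alpha\in(0,1]$ there are integers $A$ and $\chi_0$ such that, for every fixed integer $\chi\ge\chi_0$, it is NP-hard to distinguish the following cases on undirected networks with $\sigma^*\le4Ak\chi^2$.
\begin{itemize}
\item $\OPT_t\ge ck\chi$ for all $t\in[1-1/\chi,1]$.
\item $\OPT_t\le\alpha ck\chi/2$ for all $t\in(0,1]$.
\end{itemize}
On directed networks the same holds with $\sigma^*\le5k\chi$, and with $[1/2,1]$ as the interval in the first case.
\end{theorem}

\begin{proof}
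Put $\eta=\alpha c/42$, $A=\lceil12/(\alpha c)\rceil$ and $\chi_0=\lceil42/(\alpha c)\rceil$. Take an instance $(P,k)$ of the SSEH problem. Both objectives are nondecreasing in $t$, and the threshold count is at most $\act$. So in the \textsc{Yes} case we bound the threshold count from below at the lowest rate, and in the \textsc{No} case we bound $\act$ from above at rate $1$.

\smallskip
\noindent\emph{Construction.} Let $d=A\chi$ and $N=4A^2\chi^3$, so that $d^2/N=1/(4\chi)$. The network has a \emph{hub} for each $u\in U$, and a \emph{block} $B_w$ of $N$ nodes for each $w\in U$. Two nodes of one block are joined by an edge of probability $(1-1/\chi)/N$. Hub $u$ is joined to each node of $B_w$ by an edge of probability $dP_{uw}/N$. The probabilities at a hub sum to $d$. Those at a block node sum to at most $1-1/\chi+d/N\le1$.

Let $M$ be the matrix of edge probabilities, with $(1-1/\chi)/N$ also placed on the diagonal at block nodes. Let $\xi$ be the vector equal to $2d$ on hubs and $1$ on block nodes. Then $M\xi\le(1-\frac1{2\chi})\xi$. As $M$ is symmetric and nonnegative, its spectral norm is at most $1-\frac1{2\chi}$. So $\Gamma=\sum_{j\ge0}M^j$ satisfies $\|\Gamma\|\le2\chi$ and $\Gamma\xi\le2\chi\xi$. By a union bound over paths, $u$ reaches $v$ with probability at most $\Gamma_{uv}$. Each node thus has influence at most $4d\chi$, and $\sigma^*\le4Ak\chi^2$.

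\smallskip
\noindent\emph{The \textsc{Yes} case.} Seed the hubs in $S$, and let $t=1-1/\chi$. Fix $w$ with $(P\one_S)_w\ge1/2$, and fix $v\in B_w$. Let $r$ be the probability that $v$ is reached, and let $\pi=\Pr[\Att_v\ge2]$. By symmetry these are the same for all nodes of $B_w$. Counting only the exposures from $S$ and from $B_w$,
\[
\E\,\Att_v\ge\frac{d}{4N}+\Big(1-\frac3\chi\Big)r.
\]
Now reveal the arcs leaving reached nodes one at a time. When $v$ receives its second exposure, the unrevealed arcs into $v$ have total probability at most $1$. So $\E(\Att_v-2)^+\le\pi$ and $\E\,\Att_v\le r+2\pi$. It follows that
\[
2\pi+\frac{3r}{\chi}\ge\frac{d}{4N}.
\]
Hence $\pi\ge d/(16N)\ge\chi/(16N)$, or else $r\ge\chi d/(24N)$.

Suppose the latter holds. For a set $I$ of arcs into $v$, let $\rho(I)$ be the probability that $v$ is exposed through an arc of $I$. The function $\rho$ is subadditive and equals $r$ on the set of all arcs into $v$. One arc adds at most $d/N\le r/3$ to it, since $\chi\ge72$. So there is a set $I$ with $r/3\le\rho(I)\le2r/3$, and its complement has $\rho\ge r/3$. Both exposure events are increasing, and Theorem~\ref{thm:harris} gives
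\[
\pi\ge\frac{r^2}{9}\ge\frac{\chi}{20736\,N}.
\]
This last bound on $\pi$ thus holds in either case. By Lemma~\ref{lem:sse} it holds for at least $kN/2$ nodes, so the threshold count is at least $ck\chi$.

\smallskip
\noindent\emph{The \textsc{No} case, with seeds at hubs.} Let $T\subseteq U$ with $|T|\le k$. Let $\gamma=\Gamma\one_T$, and let $x$ be the restriction of $\gamma$ to the hubs. The equation $\gamma=\one_T+M\gamma$ gives
\begin{equation}
\gamma_z=\frac{\chi d}{N}(Px)_w\ \ (z\in B_w),\qquad x=\sum_{j\ge0}4^{-j}P^{2j}\one_T.
\label{eq:green}
\end{equation}
Thus $\frac34x$ lies in $[0,1]^U$ and has sum at most $k$. Put $\Theta=\Gamma M\Gamma=\sum_{j\ge1}jM^j$. By Lemma~\ref{lem:sse},
\begin{equation}
\begin{split}
\one_T^\top\Theta\one_T\le\|\gamma\|_2^2&=\|x\|_2^2+\tfrac{\chi}{4}\|Px\|_2^2\\
&\le(2+3\eta\chi)k=:\Lambda.
\end{split}
\label{eq:lambda}
\end{equation}

Suppose that $u$ and $v$ are both reached. Their paths in the search forest are either disjoint, or share an initial segment up to a node $z$ and are arc-disjoint afterwards. A union bound over such paths gives the tree-graph inequality
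\[
\Pr[u,v\in R_g(T)]\le\gamma_u\gamma_v+\sum_z\gamma_z\Gamma_{zu}\Gamma_{zv}.
\]
By Lemma~\ref{lem:act}, $\act(T)\le\sum_{u,v}M_{uv}\Pr[u,v\in R_g(T)]$. Therefore
\[
\act(T)\le\Lambda+\sum_z\gamma_z\Theta_{zz}.
\]

We bound the last sum separately over hubs and blocks. The matrix $\Theta$ is nonnegative, and~\eqref{eq:lambda} holds for every set of at most $k$ hubs. So the diagonal entries of any $k$ hubs sum to at most $\Lambda$, and the hubs contribute at most $\frac43\Lambda$. Nodes of one block have equal rows and columns in $M$, and hence in $\Theta$. For $z\in B_w$ this gives
\[
\Theta_{zz}=\frac{\one_{B_w}^\top\Theta\one_{B_w}}{N^2}\le\frac{\|\Theta\|}{N}\le\frac{4\chi^2}{N}.
\]
By~\eqref{eq:green}, the entries of $\gamma$ on blocks sum to at most $\frac43k\chi d$. So the blocks contribute at most $\frac43k\chi/A$. In total,
\[
\act(T)\le(5+7\eta\chi+2\chi/A)\,k.
\]

\smallskip
\noindent\emph{The \textsc{No} case, with arbitrary seeds.} In~\eqref{eq:act}, block nodes have nonpositive coefficients and hubs have coefficient $d-1$. Adding a block node $z$ to any seed set therefore raises $\act$ by at most $1+d(\Gamma\one_U)_z$. Equation~\eqref{eq:green} is valid also for $T=U$, and shows that this quantity is $4/3$. Hence
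\[
\OPT_1\le(7+7\eta\chi+2\chi/A)\,k\le\alpha ck\chi/2.
\]

\smallskip
\noindent\emph{Directed networks.} Keep the hubs. For each $w\in U$ create $\chi$ gadgets, each with two collectors and a sink. Hub $u$ has an arc of probability $P_{uw}$ to each of these collectors, and each collector has an arc of probability $1$ to its sink. Every node has influence at most $1+4\chi\le5\chi$.

In the \textsc{Yes} case, at rate $1/2$, at least $k\chi/2$ sinks have attitude two with probability at least $\frac14(1-e^{-1/4})^2>2c$. In the \textsc{No} case, let $T$ be the seeded hubs and $y=P\one_T$. Under $T$, each collector of $w$ contributes at most $y_w^2/2$ to $\act$, and each sink at most $y_w^2$. By~\eqref{eq:act}, each other seed adds at most $1$. So $\OPT_1\le k+12\eta\chi k\le\alpha ck\chi/2$.
\end{proof}

\begin{corollary}
\label{cor:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $F$, $\alpha$ and $\chi_0$ be as in Theorem~\ref{thm:gap}. No randomized polynomial-time algorithm achieves $F_t(\hat S)\ge\alpha\,\OPT_t-\mathrm{err}$ with probability $2/3$ in any of the following settings. Here $\psi$ is any fixed nondecreasing function.
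\begin{enumerate}
\item[(a)] On undirected networks, for all $t$ outside an instance-dependent set of logarithmic measure $\delta$, with $\mathrm{err}=\alpha ck/(32\delta)$, for any fixed $\delta\in(0,1/(4\chi_0)]$.
\item[(b)] On undirected networks, at $t=1$, with $\mathrm{err}=k\,\psi(\sigma^*/k)$ and $\psi(x)=o(\sqrt x)$.
\item[(c)] On directed networks, for all $t$ outside an instance-dependent set of logarithmic measure $1/8$, with $\mathrm{err}=k\,\psi(\sigma^*/k)$ and $\psi(x)=o(x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), take $\chi=\lfloor1/(4\delta)\rfloor$ and draw $t$ uniformly from $[1-1/\chi,1]$. In (b) and (c), take $\chi$ to be a large enough constant, and in (c) draw $t$ uniformly from $[1/2,1]$. The digits of $t$ are generated on demand. In each setting $\mathrm{err}\le\alpha ck\chi/4$. Lebesgue measure on $(0,1]$ is at most logarithmic measure, so $t$ is exceptional with probability at most $1/4$.

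In the first case of Theorem~\ref{thm:gap}, the algorithm thus returns $\hat S$ with $F_1(\hat S)\ge F_t(\hat S)\ge\frac34\alpha ck\chi$ with probability at least $1/2$. In the second case, always $F_1(\hat S)\le\frac12\alpha ck\chi$. Simulation estimates $F_1(\hat S)$ within an additive $1$ in polynomial time, with high probability. Repeating the experiment distinguishes the two cases.
\end{proof}

\section{Conclusion}
\label{sec:conc}

On undirected networks, the total response to a campaign is close to a coverage function. For monotone responses, including actionable attitude and all attitude thresholds, this gives a $(1-1/e-\epsilon)$-approximation up to an additive term. The term is $O(k/(\epsilon\delta))$ outside a set of rates of logarithmic measure $\delta$, and $O(\sqrt{k\sigma(S^*)})$ at every rate. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its dependence on $\delta$ and on the influence is optimal.

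We have not shown that the factor $1-1/e$ is optimal. The hard instances use unequal edge probabilities, so the case of one common probability may allow smaller errors. The probabilities $1/\mathrm{indegree}$ are in general not symmetric and fall outside our guarantees. It would be interesting to settle these cases, and to find an algorithm with nearly linear running time.

\end{document}
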